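\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hb}{\widehat{\beta}}

\title{\textbf{Exact Minimax $l_{2}$ Error in Grouped Variable Selection with Correlated Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best possible $l_{2}$ estimation error in regression with sparsity both between and within groups. Fit standard normal noise by least squares on every admissible support, and let $\Gamma$ be the expected largest norm of the fitted coefficient vectors. We prove that the minimax risk under normal errors of variance $\sigma^{2}$ is $(1+o(1))\sigma^{2}\Gamma^{2}$, provided that the cost of locating the support dominates its dimension. The formula holds for each individual design with bounded restricted condition number. It covers arbitrary group sizes and, more generally, every family of supports. For two-level sparsity it is attained without knowing either sparsity level. Earlier bounds for grouped variable selection identify the risk only up to factors that depend on the design. We evaluate $\Gamma$ for stationary covariates. For $s$-sparse vectors and autoregressive covariates with correlation $\rho$, the risk is asymptotically $2\sigma^{2}n^{-1}s\log(p/s)\max\{1,1/(2-2|\rho|)\}$, so correlation up to one half costs nothing at first order.
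\end{abstract}

\section{Introduction}
Covariates often come in groups, of which only a few matter, and a relevant group may itself contain redundant members. We study how accurately the coefficients can be estimated in the regression model
\begin{equation}\label{model}
y=\sum_{k=1}^{m}X_{G_{k}}\beta_{G_{k}}+\epsilon=X\beta+\epsilon,\qquad \epsilon\sim\text{Normal}(0,\sigma^{2}I_{n}),
\end{equation}
where $G_{1},\ldots,G_{m}$ partition $\{1,\ldots,p\}$ and $\beta$ has at most $s$ non-zero entries, lying in at most $r$ groups.

The benefit of grouping was quantified for the group lasso in \cite{hz10,lptv11}. To allow for sparsity inside the groups, Yen and Yen \cite{yy11} introduced the nested spike and slab prior. Its posterior mode, the gvsnss estimator, is least squares with ridge, $l_{0}$ and group $l_{0}$ penalties. For standardized columns, their Theorem 5.2 states that, asymptotically and with probability $1-\alpha$,
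\begin{equation}\label{yy}
\|\hb_{\text{gvsnss}}-\beta\|_{2}\leq\frac{2\sqrt{2}\,\sigma\Lambda_{n}}{\kappa_{n}+\Omega_{n}}\sqrt{\frac{q_{R}\log(p/\alpha)}{n}}.
\end{equation}
Here $q_{R}$ is the total size of the active groups, $\kappa_{n}$ is the smallest eigenvalue of $X^{\top}X/n$, $\Omega_{n}$ is the ridge weight divided by $n$, and $\Lambda_{n}\geq2$ depends on $\beta$ and on the estimate.

The optimal order of magnitude has since been found. For groups of size $q$ and well-conditioned designs, the minimax squared error is of order $\sigma^{2}n^{-1}\{r\log(em/r)+s\log(erq/s)\}$. Cai, Zhang and Zhou \cite{czz22} proved the lower bound. Matching upper bounds, some of them adaptive, are in \cite{lzy23,zlly23,llzy25}, and the sequence model is treated in \cite{ag13}. These results see the design only through extreme restricted eigenvalues, and the gap between their upper and lower bounds grows with the condition number. Exact constants are known for ordinary sparsity with uncorrelated covariates: the risk is $(2+o(1))\sigma^{2}n^{-1}s\log(p/s)$ for orthogonal designs \cite{djhs92} and for designs with independent normal entries \cite{sc16,ggwm24}.

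In this paper we find the exact constant for each given design. Let $\cS$ be the family of admissible supports, let $z$ be standard normal in $\R^{n}$, and put
\begin{equation}\label{gamma}
\Gamma=\Gamma(X,\cS)=\E\max_{T\in\cS}\big\|(X_{T}^{\top}X_{T})^{-1}X_{T}^{\top}z\big\|_{2}.
\end{equation}
Suppose that the restricted eigenvalues of $X^{\top}X/n$ stay between two positive constants and that $n\Gamma^{2}/s\to\infty$. We construct an estimator for which (\ref{yy}) is replaced by
\[
\|\hb-\beta\|_{2}\leq(1+o(1))\,\sigma\Gamma,
\]
and we prove that no estimator can achieve $(1-\delta)\sigma\Gamma$ for a fixed $\delta>0$, even with small probability. The design need not be close to orthogonal, $p$ may exceed $n$, and $\cS$ needs no symmetry. Unequal groups, overlapping groups and tree structures are therefore all covered. Our estimator differs from the gvsnss estimator, whose risk can be at least twice the optimum.

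Section \ref{sec_notation} fixes notation and Section \ref{sec_method} defines the estimator. Section \ref{sec_analysis} contains the upper bound, the lower bound and the adaptation result. In Section \ref{sec_examples} we evaluate $\Gamma$ for random and stationary designs, and Section \ref{sec_discussion} discusses the limits of the results. The theorems are proved in the appendices.

\section{Notation}\label{sec_notation}
From now on $\|\cdot\|$ is the $l_{2}$-norm of a vector or the operator norm of a matrix. For $T\subseteq\{1,\ldots,p\}$, the vector $b_{T}$ agrees with $b$ on $T$ and is zero elsewhere; we identify it with an element of $\R^{T}$ when convenient. The matrix $X_{T}$ consists of the columns $x_{j}$, $j\in T$, and $P_{T}$ is the orthogonal projection on their span. We write $X_{T}^{+}u$ for $(X_{T}^{\top}X_{T})^{-1}X_{T}^{\top}u$, padded with zeros. Both $P_{\emptyset}$ and $X_{\emptyset}^{+}$ are zero.

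We use three standard facts; see \cite{blm13,ds01,v18}.
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\text{Var}f(z)\leq1$ and $\PP\{f(z)>\E f(z)+t\}\leq e^{-t^{2}/2}$. For $N$ such functions, $\E\max_{i}f_{i}(z)\leq\max_{i}\E f_{i}(z)+\sqrt{2\log N}$.
\item[(G2)] If two centered Gaussian processes satisfy $\E(U_{a}-U_{b})^{2}\leq\E(V_{a}-V_{b})^{2}$ for all $a,b$, then $\E\sup U\leq\E\sup V$.
\item[(G3)] For $t\leq n$, the singular values of an $n\times t$ standard normal matrix lie within $\sqrt{t}+u$ of $\sqrt{n}$ with probability at least $1-2e^{-u^{2}/2}$.
\end{itemize}

\section{Estimation under nested sparsity}\label{sec_method}
\subsection{Model}
A \emph{support family} $\cS$ is a collection of subsets of $\{1,\ldots,p\}$ that is closed under taking subsets. We let $s\geq1$ be the largest size of a member, and $\cS^{d}$ the family of unions of $d$ members. The parameter space is $\Theta(\cS)=\{\beta:\text{supp}(\beta)\in\cS\}$, and the minimax risk for the design $X$ is
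\[
\cR=\cR(X,\cS)=\inf_{\widetilde{\beta}}\sup_{\beta\in\Theta(\cS)}\E\|\widetilde{\beta}-\beta\|^{2}.
\]
The variance $\sigma^{2}$ is known. We put $F(u)=\max_{T\in\cS}\|X_{T}^{+}u\|$, so that $\Gamma=\E F(z)$.

The main example is the nested family $\cS(s,r)$ of sets that have at most $s$ elements and meet at most $r$ groups. Let $Q_{r}$ be the total size of the $r$ largest groups. Without loss of generality $r\leq m$ and $r\leq s\leq Q_{r}$. We define
\begin{equation}\label{H}
H=H(s,r)=r\log(em/r)+s\log(eQ_{r}/s).
\end{equation}
Choosing first the groups and then the elements shows that $|\cS(s,r)|\leq e^{H}$.

\medskip
\textbf{Assumption 1} (of order $d$). For given $\kappa>0$ and $K\geq1$, every vector $v$ with support in $\cS^{d}$ satisfies
\begin{equation}\label{riesz}
n\kappa\|v\|^{2}\leq\|Xv\|^{2}\leq Kn\kappa\|v\|^{2}.
\end{equation}

For nested families this is the double sparse Riesz condition discussed in \cite{llzy25}. The number $K$ need not be close to one. If $X^{\top}X$ is invertible, the assumption holds for all orders with $\kappa=\kappa_{n}$ and $K$ equal to the condition number of $X^{\top}X$.

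\subsection{Parameter estimation}
The estimator has tuning parameters $\tau>0$, $\lambda\geq0$ and an integer $L\geq1$. Draw a standard normal vector $\zeta$ independently of the data and set
\begin{equation}\label{split}
y'=y+\tau\sigma\zeta,\qquad y''=y-\tau^{-1}\sigma\zeta.
\end{equation}
The errors $\epsilon'=y'-X\beta$ and $\epsilon''=y''-X\beta$ are independent and normal, with covariances $(1+\tau^{2})\sigma^{2}I_{n}$ and $(1+\tau^{-2})\sigma^{2}I_{n}$.

Let $C_{1}$ maximize $\|P_{T}y'\|$ over $T\in\cS$. For $i=1,\ldots,L$, compute
\begin{align}
\hb^{(i)}&=X_{C_{i}}^{+}y'',\nonumber\\
V_{i}(T)&=\|X_{T}^{+}y'-\hb^{(i)}\|-\lambda\big\|P_{C_{i}}X(X_{T}^{+}y'-\hb^{(i)})\big\|,\label{score}\\
T_{i}&=\arg\max_{T\in\cS}V_{i}(T),\qquad C_{i+1}=C_{i}\cup T_{i}.\nonumber
\end{align}
The estimate $\hb$ is the iterate $\hb^{(i)}$ with the smallest value of $V_{i}(T_{i})$. Ties are broken by a fixed order.

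The second term of (\ref{score}) is small at the true support, so $V_{i}(T_{i})$ is nearly an upper bound for the error of $\hb^{(i)}$. The proof shows that if $V_{i}(T_{i})$ exceeds what noise alone can produce, then $T_{i}$ explains a part of $X\beta$ that $C_{i}$ misses. This cannot happen in many rounds. Averaging $\hb$ over $\zeta$ gives a non-randomized estimator with no larger risk.

\subsection{Determining tuning parameter values}
Given a relative accuracy $\delta\in(0,1)$, we take
\begin{equation}\label{tuning}
\tau=\delta,\qquad\lambda=\sqrt{K/(n\kappa)},\qquad L=\lceil144K^{3}/\delta^{2}\rceil.
\end{equation}
None of these values involves the confidence level.

\subsection{Connection with other approaches}
Pathak and Ma \cite{pm24} studied the worst case over all designs with a given smallest eigenvalue. Juditsky and Nemirovski \cite{jn26} optimize computable upper bounds for a given design. The closest design-specific sharp result known to us is that of Jin, Zhang and Zhang \cite{jzz14}. They found the exponent of the minimax Hamming risk for sparse Gram matrices, and small clusters of covariates play the same role there as in our Section \ref{sec_stationary}. Eigenvalue conditions on unions of admissible supports come from model-based compressed sensing \cite{bcdh10}.

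Several tools are borrowed. The split (\ref{split}) is a standard device \cite{ry23}. Lemma \ref{lem_finger} adapts the fingerprint and container argument of Kleitman and Winston \cite{kw82} to least squares projections. The prior in the lower bound is the law of the maximizer of a Gaussian process, an object whose study goes back to Fernique; see \cite{vh25}. We analyze its posterior with the planting argument of \cite{ac08}, in the truncated form used by Mossel, Niles-Weed, Sun and Zadik \cite{mnsz22}. The adaptive procedure combines debiasing \cite{zz14} with selection by imprecise comparisons \cite{afhn09}.

\section{Asymptotic analysis}\label{sec_analysis}
The four theorems of this section hold for finite samples, and the corollaries give their asymptotic form. Throughout, $\delta\in(0,1)$ is arbitrary, and $d$ and $A$ denote sufficiently large constants that depend only on $\delta$ and $K$.

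\subsection{$l_{2}$ estimation error}
We begin with an inequality that holds for every realization of the errors.

\begin{theorem}\label{thm_det}
Let $\beta\in\Theta(\cS)$ have support $S$.
\begin{itemize}
\item[(i)] If the left inequality in (\ref{riesz}) holds on $\cS^{L+1}$, then for any tuning parameters
\[
\|\hb-\beta\|\leq\frac{1}{\sqrt{n\kappa}}\Big(2\max_{T\in\cS}\|P_{T\cup S}\epsilon'\|+\|P_{C_{L}}\epsilon''\|\Big).
\]
\item[(ii)] Suppose that Assumption 1 of order $d$ holds and that (\ref{tuning}) is used. There is a set $\mathcal{N}$ of at most $e^{As}$ vectors of norm at most one, not depending on $\epsilon'$ or $\epsilon''$, such that
\[
\|\hb-\beta\|\leq(1+\delta)F(\epsilon')+\sqrt{\frac{K}{n\kappa}}\Big(\max_{a\in\mathcal{N}}|a^{\top}\epsilon'|+2\|P_{S}\epsilon'\|+3\|P_{C_{L}}\epsilon''\|\Big).
\]
\end{itemize}
\end{theorem}

Part (i) is the usual best subset argument. Like (\ref{yy}), it needs no upper eigenvalue bound, and for nested families with fixed $L$ and $\tau$ it gives the order $\sigma\{(H+\log(1/\alpha))/(n\kappa)\}^{1/2}$. Part (ii) is the new inequality. Its leading coefficient is arbitrarily close to one, and the remaining terms are of order $\sigma\sqrt{s/(n\kappa)}$ however large $\cS$ is.

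\begin{theorem}\label{thm_upper}
Suppose that Assumption 1 of order $d$ holds and that (\ref{tuning}) is used. For every $\beta\in\Theta(\cS)$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{upper}
\|\hb-\beta\|\leq(1+2\delta)\,\sigma\Gamma+A\sigma\sqrt{\frac{s+\log(1/\alpha)}{n\kappa}}.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app_upper}.

\subsection{Lower bound and exact minimax risk}
The leading term of (\ref{upper}) is optimal for each design and each support family.

\begin{theorem}\label{thm_lower}
Suppose that Assumption 1 of order $d$ holds and that $n\kappa\Gamma^{2}\geq As$. For every estimator $\widetilde{\beta}$, randomized or not, there is $\beta\in\Theta(\cS)$ with
\[
\PP\big\{\|\widetilde{\beta}-\beta\|\leq(1-\delta)\,\sigma\Gamma\big\}<\delta.
\]
\end{theorem}

The proof is in Appendix \ref{app_lower}. It uses a spike and slab prior generated by the design itself: fit a fresh noise vector on the support that gives the longest coefficient vector, and shrink that vector slightly.

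\begin{corollary}\label{cor_exact}
Consider a sequence of designs and support families, with $K$ fixed, such that Assumption 1 of each fixed order holds eventually. Then $\cR/(\sigma^{2}\Gamma^{2})$ is eventually bounded above and below by positive constants depending only on $K$. If $n\kappa\Gamma^{2}/s\to\infty$, then
\begin{equation}\label{exact}
\cR=(1+o(1))\,\sigma^{2}\Gamma^{2},
\end{equation}
and for fixed $\alpha\in(0,1)$ the smallest error bound that can be guaranteed with probability $1-\alpha$ over $\Theta(\cS)$ is $(1+o(1))\sigma\Gamma$.
\end{corollary}

\emph{Proof of Corollary \ref{cor_exact}.} Integrating (\ref{upper}) over $\alpha$ gives
\[
\sqrt{\cR}\leq(1+2\delta)\sigma\Gamma+A\sigma\sqrt{2s/(n\kappa)}.
\]
If $n\kappa\Gamma^{2}\geq As$, Theorem \ref{thm_lower} gives $\cR\geq(1-\delta)^{3}\sigma^{2}\Gamma^{2}$. Since $\delta$ is arbitrary, (\ref{exact}) follows. The last claim follows from the two theorems in the same way. For the first claim, fix $\delta=1/2$ and $T\in\cS$ with $|T|=s$. Then $\Gamma\geq\E\|X_{T}^{+}z\|\geq\sqrt{s/(2Kn\kappa)}$, which absorbs the second term above. Also $\cR\geq\sigma^{2}\text{tr}(X_{T}^{\top}X_{T})^{-1}\geq\sigma^{2}s/(Kn\kappa)$, which covers the case $n\kappa\Gamma^{2}<As$. \qed

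\medskip
For nested families the growth condition does not depend on the design.

\begin{corollary}\label{cor_nested}
Let $\cS=\cS(s,r)$, with arbitrary group sizes, and let the designs be as in Corollary \ref{cor_exact}. Then $n\kappa\Gamma^{2}/H$ is eventually bounded above and below by positive constants depending only on $K$. Hence (\ref{exact}) holds whenever $H/s\to\infty$.
\end{corollary}

\emph{Proof of Corollary \ref{cor_nested}.} By (G1), $\sqrt{n\kappa}\,\Gamma\leq\sqrt{s}+\sqrt{2H}\leq3\sqrt{H}$. Conversely, suppose that all $t$-subsets of some set of $N\geq t$ indices belong to $\cS$. Form $t$ disjoint batches of $\lfloor N/t\rfloor$ of these indices, and let $T$ contain the maximizer of $|x_{j}^{\top}z|$ in each batch. By (G2) and (\ref{riesz}), each maximum has mean at least $c_{0}\sqrt{n\kappa\log(eN/t)}$ for an absolute constant $c_{0}>0$. Since $\|X_{T}^{+}z\|\geq\|X_{T}^{\top}z\|/(Kn\kappa)$, Jensen's inequality gives $n\kappa\Gamma^{2}\geq c_{0}^{2}K^{-2}t\log(eN/t)$. Apply this to one index from each group with $t=r$, and to the union of the $r$ largest groups with $t=s$. \qed

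\subsection{Adaptation to unknown sparsity levels}
The constant in (\ref{exact}) is not affected when $s$ and $r$ are unknown.

\begin{theorem}\label{thm_adapt}
Let $\mathcal{P}$ be any set of pairs $(s,r)$ with $1\leq r\leq m$ and $r\leq s\leq Q_{r}$. Suppose that Assumption 1 of order $d$ holds for $\cS_{*}=\bigcup_{(s,r)\in\mathcal{P}}\cS(s,r)$. There is one estimator $\hb_{*}$ such that, for every $(s,r)\in\mathcal{P}$, $\beta\in\Theta(\cS(s,r))$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\|\hb_{*}-\beta\|\leq(1+\delta)\,\sigma\Gamma\big(X,\cS(s,r)\big)+A\sigma\sqrt{\frac{s+\log(H(s,r)/\alpha)}{n\kappa}}.
\]
\end{theorem}

By Corollary \ref{cor_nested}, the second term is negligible when $s+\log(1/\alpha)=o(H)$. The estimator is constructed in Appendix \ref{app_adapt}.

\section{Examples}\label{sec_examples}
\subsection{Correlated random designs}
For a covariance matrix $\Sigma$, let $g\sim\text{Normal}(0,\Sigma)$ and define
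\[
\Gamma_{\Sigma}=\E\max_{T\in\cS(s,r)}\|\Sigma_{TT}^{-1}g_{T}\|.
\]
For a fixed design, $\sqrt{n}\,\Gamma=\Gamma_{\widehat{\Sigma}}$ with $\widehat{\Sigma}=X^{\top}X/n$.

\begin{corollary}\label{cor_random}
Let the rows of $X$ be i.i.d.\ Normal$(0,\Sigma)$ and independent of $\epsilon$, where the eigenvalues of $\Sigma$ lie in a fixed interval $[\kappa_{0},\nu_{0}]\subset(0,\infty)$. If $H/s\to\infty$ and $H/n\to0$, then the minimax risk given $X$ satisfies
\[
\cR\big(X,\cS(s,r)\big)=(1+o_{P}(1))\,\sigma^{2}\Gamma_{\Sigma}^{2}/n.
\]
\end{corollary}

\emph{Proof of Corollary \ref{cor_random}.} Fix $d\geq2$ and a small $\gamma>0$. Apply (G3) to each of the at most $e^{dH}$ members of $\cS^{d}$. With probability tending to one, $|v^{\top}\widehat{\Sigma}v-v^{\top}\Sigma v|\leq\gamma\,v^{\top}\Sigma v$ for all $v$ with support in $\cS^{d}$. On this event Assumption 1 holds with $\kappa=\kappa_{0}/2$ and $K=3\nu_{0}/\kappa_{0}$. By Corollary \ref{cor_nested}, it remains to compare $\Gamma_{\widehat{\Sigma}}$ with $\Gamma_{\Sigma}$.

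We have $\Gamma_{\Sigma}=\E\sup_{v\in W_{\Sigma}}v^{\top}g$, where $W_{\Sigma}=\bigcup_{T\in\cS}\{v\in\R^{T}:\|\Sigma_{TT}v\|\leq1\}$. Since $\|(\widehat{\Sigma}_{TT}-\Sigma_{TT})v\|\leq\gamma\nu_{0}\kappa_{0}^{-1}\|\Sigma_{TT}v\|$, each of $W_{\Sigma}$ and $W_{\widehat{\Sigma}}$ lies in a dilate of the other by $1+O(\gamma)$. The variances of the increments of the two processes agree within a factor $1\pm\gamma$. By (G2), $\Gamma_{\widehat{\Sigma}}/\Gamma_{\Sigma}=1+O(\gamma)$. \qed

\subsection{Stationary covariates}\label{sec_stationary}
Suppose that the groups are $m$ consecutive terms of a fixed stationary sequence in $\R^{q}$. We assume that its autocovariance matrices $\Sigma(h)$ satisfy $\nu_{0}=\sum_{h\in\mathbb{Z}}\|\Sigma(h)\|<\infty$, and that all its finite covariance matrices have eigenvalues at least $\kappa_{0}>0$.

Let $\kappa(a,b)$ be the infimum of the smallest eigenvalue of the covariance matrix of at most $a$ variables, taken from at most $b$ terms of the sequence. Define
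\[
\Psi(s,r)=\max\Big\{\sum_{i}\frac{1}{\kappa(a_{i},b_{i})}:\ \sum_{i}a_{i}\leq s,\ \sum_{i}b_{i}\leq r\Big\},
\]
where the maximum is over finite lists of pairs of positive integers.

\begin{theorem}\label{thm_stat}
If $r\leq s\leq rq$ and $m/r\to\infty$, then $\Gamma_{\Sigma}^{2}=(2+o(1))\Psi(s,r)\log(m/r)$.
\end{theorem}

The proof is in Appendix \ref{app_stat}. Here $H/s\to\infty$ automatically. The minimax constant is thus the value of a knapsack problem, in which the two sparsity budgets are spent on small clusters of collinear covariates.

\begin{corollary}\label{cor_ar}
Let $X$ be as in Corollary \ref{cor_random}, with $\Sigma_{jk}=\rho^{|j-k|}$ for a fixed $|\rho|<1$. If $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)/n\to0$, the minimax risk over $s$-sparse vectors is
\begin{equation}\label{ar}
(2+o_{P}(1))\,\frac{\sigma^{2}s\log(p/s)}{n}\max\Big\{1,\frac{1}{2(1-|\rho|)}\Big\}.
\end{equation}
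\end{corollary}

\emph{Proof of Corollary \ref{cor_ar}.} By changing signs of covariates we may take $\rho\geq0$. With $q=1$ and $r=s$ we have $\Psi/s\to\max_{j}1/(j\kappa(j,j))$. Clearly $\kappa(1,1)=1$ and $\kappa(2,2)=1-\rho$, so it suffices to prove $j\kappa(j,j)\geq2(1-\rho)$ for $j\geq3$. For $j\geq4$ this follows from the spectral density bound $\kappa(j,j)\geq(1-\rho)/(1+\rho)$. For $j=3$, the Markov property shows that the absolute values of the entries of the inverse covariance matrix are at most those of
\[
\frac{1}{1-\rho^{2}}\begin{pmatrix}1&\rho&0\\ \rho&1+\rho^{2}&\rho\\ 0&\rho&1\end{pmatrix}.
\]
Applying this matrix to the positive vector $(1,2,1)^{\top}$ bounds its largest eigenvalue by $(1+2\rho)/(1-\rho^{2})\leq3/\{2(1-\rho)\}$. \qed

\medskip
The next result explains why we changed the estimator.

\begin{corollary}\label{cor_gap}
Let $X^{\top}X/n$ be block diagonal, with $2\times2$ correlation blocks of fixed correlation $\rho\in(0,1)$. Let each covariate form its own group, and let $s\to\infty$ and $p/s\to\infty$. For any non-random tuning parameters, the maximum risk of the gvsnss estimator over $s$-sparse vectors is at least $(\min\{2,1/(1-\rho)\}-o(1))\,\cR$.
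\end{corollary}

\emph{Proof of Corollary \ref{cor_gap}.} The $s$-sparse class is also the nested class with the blocks as groups and $r=s$. So by Corollary \ref{cor_nested} and Theorem \ref{thm_stat}, $\cR$ is given by (\ref{ar}). A positive ridge weight makes the bias unbounded in $\beta$. We may therefore assume that the estimator minimizes $\|y-Xb\|^{2}+w|\text{supp}(b)|$, a problem that separates over the blocks. Take $\sigma=1$, put $\ell=\log(p/s)$, and fix $\eta\in(0,1)$.

If $w\leq(2-\eta)\ell$, take $\beta=0$. A block containing a column with $(x_{j}^{\top}\epsilon)^{2}/n>(2-\eta)\ell$ receives an estimate of squared norm at least $\ell/(2n)$. The expected number of such blocks is $se^{(\eta/2+o(1))\ell}$, so the risk is of larger order than $\cR$.

If $w>(2-\eta)\ell$, put $(t,-t)$ on $\lfloor s/2\rfloor$ blocks, with $n(1-\rho)t^{2}=(2-2\eta)\ell$. In such a block, one column lowers the residual sum of squares by $(1-\rho+o_{P}(1))(2-2\eta)\ell$, and both columns lower it by $(2+o_{P}(1))(2-2\eta)\ell$. The block is thus estimated by zero with probability tending to one, and the risk is at least $(1-o(1))st^{2}$. Let $\eta\to0$. \qed

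\section{Discussion}\label{sec_discussion}
We have shown that, for every support family and every design with bounded restricted condition number, the optimal $l_{2}$ error is asymptotically the length of the longest least squares fit to pure noise, once that length dominates the parametric error. For nested families with $H/s$ bounded, which includes dense groups of size at least $\log m$, our results determine the risk only up to a constant. The estimator needs $\sigma$ and $L+1$ exhaustive searches over $\cS$, and we do not claim that it can be computed in polynomial time.

The upper bound in (\ref{riesz}) is not assumed in (\ref{yy}), but (\ref{exact}) fails without it. Take $X^{\top}X/n=(1-\rho)I+\rho\mathbf{1}\mathbf{1}^{\top}$ with $0<\rho<1$, $s=1$ and $p\to\infty$. Then $n\Gamma^{2}\sim2(1-\rho)\log p$. The columns have the same mutual distances as orthogonal columns of squared length $n(1-\rho)$. The classical prior with one spike of fixed height at a uniform location therefore gives $n\cR\geq(2-o(1))\sigma^{2}(\log p)/(1-\rho)$, which exceeds $n\sigma^{2}\Gamma^{2}$ by the factor $(1-\rho)^{-2}$.

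\appendix
\section{Proof of Theorems \ref{thm_det} and \ref{thm_upper}}\label{app_upper}
In Appendices \ref{app_upper} to \ref{app_adapt} we rescale so that $\sigma=1$ and $n\kappa=1$. For $T\in\cS^{d}$ and $u\in\R^{n}$, Assumption 1 gives
\begin{equation}\label{basic1}
\|X_{T}^{+}u\|\leq\|P_{T}u\|\leq\sqrt{K}\|X_{T}^{+}u\|,\qquad\|P_{T}u\|\leq\|X_{T}^{\top}u\|\leq\sqrt{K}\|P_{T}u\|.
\end{equation}
In particular $F$ is $1$-Lipschitz. If $\text{supp}(b)\cup T\in\cS^{d}$, then
\begin{equation}\label{basic2}
\|Xb_{T^{c}}\|\leq\sqrt{K}\|b_{T^{c}}\|\leq\sqrt{K}\|(I-P_{T})Xb\|,
\end{equation}
because $(I-P_{T})Xb=X(b-X_{T}^{+}Xb)$ and $b-X_{T}^{+}Xb$ agrees with $b$ outside $T$.

The following lemma drives both the upper and the lower bound. It says that the projections of one fixed vector on all admissible supports can be approximated using only $e^{O(s)}$ supports.

\begin{lemma}\label{lem_finger}
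Let $\cT$ be a support family whose members have at most $t$ elements. Let $\eta\in(0,1)$ and $D=\lceil2K/\eta^{2}\rceil$, and suppose that (\ref{riesz}) holds on $\cT^{D}$. For every $x\in\R^{n}$ and $J_{0}\in\cT$ there is a family $\cJ\subseteq\cT$, with $|\cJ|\leq(eD^{2})^{t}$, that has the following property. Every $T\in\cT$ with $T\supseteq J_{0}$ contains some $J\in\cJ$ such that
\[
\|P_{T}x-P_{J}x\|\leq\eta\|(I-P_{J_{0}})x\|.
\]
\end{lemma}

\emph{Proof of Lemma \ref{lem_finger}.} Put $\Delta=\|(I-P_{J_{0}})x\|$. For $J\in\cT$ containing $J_{0}$, let $h(J)=X^{\top}(I-P_{J})x$. Then $\|h(J)_{U}\|^{2}\leq K\Delta^{2}$ for all $U\in\cT^{D}$. Start from $U=\emptyset$. As long as some $T'\in\cT$ has $\|h(J)_{T'\setminus U}\|^{2}>\eta^{2}\Delta^{2}/2$, add the first such $T'$ to $U$. Fewer than $D$ additions are possible. We obtain a set $U(J)$ of size at most $Dt$, determined by $J$ and $x$, with
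\begin{equation}\label{container}
\|h(J)_{T\setminus U(J)}\|^{2}\leq\eta^{2}\Delta^{2}/2\qquad\text{for all }T\in\cT.
\end{equation}

Given $T\supseteq J_{0}$, define $J_{i+1}=J_{i}\cup(T\cap U(J_{i}))$ for $0\leq i<D$. Suppose that $\|(P_{T}-P_{J_{i}})x\|>\eta\Delta$. Since $(P_{T}-P_{J_{i}})x=P_{T}(I-P_{J_{i}})x$, (\ref{basic1}) gives $\|h(J_{i})_{T}\|>\eta\Delta$. By (\ref{container}), $\|h(J_{i})_{J_{i+1}}\|^{2}>\eta^{2}\Delta^{2}/2$, and (\ref{basic1}) then yields
\[
\|(P_{J_{i+1}}-P_{J_{i}})x\|^{2}>\eta^{2}\Delta^{2}/(2K)\geq\Delta^{2}/D.
\]
The left sides sum to at most $\Delta^{2}$, so this cannot occur for all $i<D$. As $\|(P_{T}-P_{J_{i}})x\|$ is non-increasing in $i$, the set $J=J_{D}$ has the required property.

The set $J_{D}$ can be reconstructed step by step from the positions, within $U(J_{i})$, of the elements of $J_{i+1}\setminus J_{i}$. In total these form a subset of size at most $t$ of $D\cdot Dt$ positions. There are at most $(eD^{2})^{t}$ such subsets. \qed

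\medskip
\emph{Proof of Theorem \ref{thm_det}.} Put $\mu=X\beta$ and $\xi_{i}=(I-P_{C_{i}})\mu$, and note that $C_{i}\in\cS^{i}$. The choice of $C_{1}$ gives $\|y'-P_{C_{1}}y'\|\leq\|y'-\mu\|$. Expanding the squares, $\|P_{C_{1}}y'-\mu\|^{2}\leq2(P_{C_{1}}y'-\mu)^{\top}\epsilon'$. Therefore
\begin{equation}\label{start}
\|\xi_{i}\|\leq\|\xi_{1}\|\leq\|P_{C_{1}}y'-\mu\|\leq2\|P_{C_{1}\cup S}\epsilon'\|.
\end{equation}
Since $X(\hb^{(i)}-\beta)=P_{C_{i}}\epsilon''-\xi_{i}$, part (i) follows.

For part (ii), put $\eta=\delta/(14K^{2})$, $D=\lceil2K/\eta^{2}\rceil$ and $d=LD$. After rescaling, $\lambda=\sqrt{K}$. Write $F'=F(\epsilon')$ and $E''=\|P_{C_{L}}\epsilon''\|$.

\medskip
\textbf{The score bounds the error.} We have $X_{S}^{+}y'=\beta+X_{S}^{+}\epsilon'$ and
\[
P_{C_{i}}X(X_{S}^{+}y'-\hb^{(i)})=P_{C_{i}}P_{S}\epsilon'-P_{C_{i}}\epsilon''.
\]
Hence $V_{i}(T_{i})\geq V_{i}(S)\geq\|\hb^{(i)}-\beta\|-2\sqrt{K}\|P_{S}\epsilon'\|-\sqrt{K}E''$ for every $i\leq L$, and so
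\begin{equation}\label{certify}
\|\hb-\beta\|\leq\min_{i\leq L}V_{i}(T_{i})+2\sqrt{K}\|P_{S}\epsilon'\|+\sqrt{K}E''.
\end{equation}

\textbf{One round makes little progress.} By (\ref{basic1}),
\[
\|P_{C_{1}\cup S}\epsilon'\|^{2}\leq\|X_{C_{1}}^{\top}\epsilon'\|^{2}+\|X_{S}^{\top}\epsilon'\|^{2}\leq2K^{2}F'^{2},
\]
so (\ref{start}) gives $\|\xi_{1}\|\leq3KF'$. Moreover $\|P_{T_{i}}\xi_{i}\|^{2}\leq\|P_{C_{i+1}}\xi_{i}\|^{2}=\|\xi_{i}\|^{2}-\|\xi_{i+1}\|^{2}$. Summing over $i$, we find a round $i\leq L$ with
\begin{equation}\label{stall}
\|P_{T_{i}}\xi_{i}\|\leq3KF'/\sqrt{L}.
\end{equation}

\textbf{Construction of $\mathcal{N}$.} Apply Lemma \ref{lem_finger} with $\cT=\cS^{L}$ and $x=\mu$, once for each $J_{0}\subseteq S$. Let $\cJ$ be the union of the resulting families. For $C\in\cS^{L}$ and $J_{0}=C\cap S$, (\ref{basic2}) gives $\|(I-P_{J_{0}})\mu\|\leq\|X\beta_{C^{c}}\|\leq\sqrt{K}\|(I-P_{C})\mu\|$. So $C$ contains some $J\in\cJ$ with
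\begin{equation}\label{approxC}
\|P_{C}\mu-P_{J}\mu\|\leq\eta\sqrt{K}\|(I-P_{C})\mu\|.
\end{equation}
Let $\mathcal{X}=\{X(X_{J}^{+}\mu)_{U}:J\in\cJ,\ U\subseteq J\}$. For each non-zero $x\in\mathcal{X}$, apply Lemma \ref{lem_finger} with $\cT=\cS$ and $J_{0}=\emptyset$ to obtain a family $\cJ_{x}$. Let $\mathcal{N}$ consist of $0$ and all the vectors $P_{J'}x/\|x\|$ with $J'\in\cJ_{x}$. This set does not depend on the errors, and
\[
|\mathcal{N}|\leq1+2^{s}(eD^{2})^{Ls}2^{Ls}(eD^{2})^{s}\leq e^{As}.
\]
Put $\Xi=\max_{a\in\mathcal{N}}|a^{\top}\epsilon'|$. For $T\in\cS$ and a non-zero $x\in\mathcal{X}$, take the subset $J'\subseteq T$ supplied by the lemma. Then $x^{\top}P_{T}\epsilon'=(P_{J'}x)^{\top}\epsilon'+(P_{T}x-P_{J'}x)^{\top}P_{T}\epsilon'$, and hence
\begin{equation}\label{orth}
|x^{\top}P_{T}\epsilon'|\leq\|x\|\big(\Xi+\eta\sqrt{K}F'\big)\qquad\text{for all }x\in\mathcal{X},\ T\in\cS.
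\end{equation}

\textbf{The score in that round.} Fix $i$ as in (\ref{stall}). Write $C=C_{i}$, $T=T_{i}$ and $v=X_{T}^{+}y'-\hb^{(i)}$. Choose $J\subseteq C$ as in (\ref{approxC}) and set
\[
x=X(X_{J}^{+}\mu)_{J\setminus T},\qquad u=(I-P_{T})P_{J}\mu=(I-P_{T})x.
\]
Then $x\in\mathcal{X}$, $P_{C}x=x$ and $x^{\top}u=\|u\|^{2}$. By (\ref{basic2}), $\|x\|\leq\sqrt{K}\|u\|$. From $Xv=P_{T}y'-P_{C}y''$ we obtain
\begin{equation}\label{decomp}
Xv=P_{T}\epsilon'-u+h,\qquad h=P_{T}\xi_{i}-(I-P_{T})(P_{C}\mu-P_{J}\mu)-P_{C}\epsilon''.
\end{equation}
By (\ref{stall}) and (\ref{approxC}), $\|h\|\leq3KF'/\sqrt{L}+3\eta K^{3/2}F'+E''$. Take the inner product of (\ref{decomp}) with $x$ and use (\ref{orth}). This gives
\[
\|u\|\leq\sqrt{K}\big(\|P_{C}Xv\|+\|h\|+\Xi+\eta\sqrt{K}F'\big).
\]
The vector $v-X_{T}^{+}\epsilon'$ has support in $\cS^{L+1}$, and its image under $X$ is $h-u$. Thus $\|v\|\leq F'+\|u\|+\|h\|$. The term $\sqrt{K}\|P_{C}Xv\|$ now cancels against the second term of (\ref{score}), and we get
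\begin{align*}
V_{i}(T_{i})&\leq F'+2\sqrt{K}\|h\|+\sqrt{K}\,\Xi+\eta KF'\\
&\leq\big(1+6K^{3/2}L^{-1/2}+7\eta K^{2}\big)F'+\sqrt{K}(\Xi+2E'').
\end{align*}
The coefficient of $F'$ is at most $1+\delta$. Together with (\ref{certify}), this proves part (ii). \qed

\medskip
\emph{Proof of Theorem \ref{thm_upper}.} Since $(1+\delta)\sqrt{1+\delta^{2}}\leq1+2\delta$, (G1) shows that, with probability at least $1-\alpha/2$,
\[
(1+\delta)F'+\sqrt{K}\big(\Xi+2\|P_{S}\epsilon'\|\big)\leq(1+2\delta)\Gamma+A\sqrt{s+\log(1/\alpha)}.
\]
To bound $E''$, condition on $y'$, which is independent of $\epsilon''$. Then $C_{1}$ is fixed, and $C_{i+1}$ is a function of $P_{C_{1}}\epsilon'',\ldots,P_{C_{i}}\epsilon''$. By induction, given these vectors, $(I-P_{C_{i}})\epsilon''$ is centered normal with covariance $(1+\tau^{-2})(I-P_{C_{i}})$. Hence $E''^{2}/(1+\tau^{-2})$ is a sum of $L$ terms, each of which is conditionally chi-square with at most $s$ degrees of freedom given the past. It follows that
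\[
\E\exp\big\{E''^{2}/(4+4\tau^{-2})\big\}\leq2^{Ls/2}.
\]
So $E''\leq A\sqrt{s+\log(1/\alpha)}$ with probability at least $1-\alpha/2$. Theorem \ref{thm_det}(ii) now gives (\ref{upper}), after enlarging $A$. \qed

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}
\emph{Proof of Theorem \ref{thm_lower}.} Fix the constants
\[
c=1-\frac{\delta}{2},\quad N=\Big\lceil\frac{32K}{\delta}\Big\rceil,\quad\theta=\frac{1}{N},\quad\eta=\frac{(1-c^{2})\theta^{2}}{16},\quad\pi_{0}=\frac{\delta^{N}}{3N^{2}}.
\]
Let $D=\lceil2K/\eta^{2}\rceil$ and $d=\max(D,N)$. By taking $A$ large we may assume $\Gamma\geq16/\delta$. Put $B=2\sqrt{K}\,\Gamma$.

\medskip
\textbf{The prior.} Let $\Pi$ be the law of a standard normal vector $w\in\R^{n}$ conditioned on $|F(w)-\Gamma|\leq2$. By (G1) this event has probability at least $3/4$, so $\Pi$ is bounded by $4/3$ times the standard normal law. Let $T=T(w)$ be the first maximizer in the definition of $F(w)$, and put $v=X_{T}^{+}w$ and $\mu=Xv=P_{T}w$. Then
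\[
\|v\|\geq\Gamma-2,\qquad\|\mu\|\leq B.
\]
Draw $w$ from $\Pi$, set $\beta=cv\in\Theta(\cS)$, and observe $y=c\mu+\epsilon$. Relative to the standard normal law, the conditional and marginal densities of $y$ are
\[
f_{w}(y)=\exp\big(c\mu^{\top}y-c^{2}\|\mu\|^{2}/2\big),\qquad Z(y)=\int f_{w}(y)\,\Pi(dw).
\]

\textbf{Two posterior draws have small overlap.} Given $y$, draw $w'$ from the posterior independently of $w$, and define $T'$ and $\mu'$ from $w'$. We claim that the event $\mathcal{B}=\{\mu^{\top}\mu'\geq\theta B^{2}\}$ satisfies
\begin{equation}\label{overlap}
\PP(\mathcal{B})\leq3\pi_{0}.
\end{equation}
Since $Z$ is the density of $y$, we have $\PP\{Z(y)<\pi_{0}\}\leq\pi_{0}$. Put $\Delta=\sqrt{s}+\sqrt{2\log(1/\pi_{0})}$ and $\mathcal{E}=\{\|P_{T'}(y-c\mu')\|\leq\Delta\}$. The pair $(w',y)$ has the same law as $(w,y)$, so $\PP(\mathcal{E}^{c})\leq\pi_{0}$ by (G1). The posterior has density $f_{w'}(y)/Z(y)$ with respect to $\Pi$. Therefore
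\begin{equation}\label{plant}
\PP(\mathcal{B})\leq2\pi_{0}+\frac{1}{\pi_{0}}\iint\mathbb{I}_{\mathcal{B}}\;\E_{w}\big[f_{w'}(y)\mathbb{I}_{\mathcal{E}}\big]\,\Pi(dw')\,\Pi(dw),
\end{equation}
where $\E_{w}$ integrates over $y\sim\text{Normal}(c\mu,I_{n})$ with $w$ and $w'$ held fixed.

Fix $w$, and let $\cJ$ be given by Lemma \ref{lem_finger} for $\cT=\cS$, $x=\mu$ and $J_{0}=\emptyset$. Consider any $w'$ for which $\mathcal{B}$ holds, and let $J\subseteq T'$ be the corresponding member of $\cJ$. Since $P_{T'}\mu'=\mu'$,
\begin{equation}\label{rest}
|(\mu-P_{J}\mu)^{\top}\mu'|=|(P_{T'}\mu-P_{J}\mu)^{\top}\mu'|\leq\eta B^{2}.
\end{equation}
Thus $(P_{J}\mu)^{\top}\mu'\geq\theta B^{2}/2$. Put $a_{J}=P_{J}\mu/\|P_{J}\mu\|$ and $t=a_{J}^{\top}\mu'$, so that $\theta B/2\leq t\leq B$. As $J\subseteq T'$ and $\mu'=P_{T'}w'$, we also have
\begin{equation}\label{spread}
t=a_{J}^{\top}w'.
\end{equation}
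Let $b=\mu'-ta_{J}$. It is orthogonal to $a_{J}$, and $b^{\top}\mu=(\mu-P_{J}\mu)^{\top}\mu'\leq\eta B^{2}$ by (\ref{rest}). The density factors as
\[
f_{w'}(y)=\exp\big(ct\,a_{J}^{\top}y-c^{2}t^{2}/2\big)\exp\big(c\,b^{\top}y-c^{2}\|b\|^{2}/2\big).
\]
On $\mathcal{E}$ we have $a_{J}^{\top}y\leq ct+\Delta$, so the first factor is at most $\exp(c^{2}t^{2}/2+B\Delta)$. The second factor has mean $\exp(c^{2}b^{\top}\mu)$ under $\E_{w}$. Hence
\[
\E_{w}\big[f_{w'}(y)\mathbb{I}_{\mathcal{E}}\big]\leq\exp\big(c^{2}t^{2}/2+B\Delta+\eta B^{2}\big).
\]
For each fixed $J\in\cJ$, the unit vector $a_{J}$ does not depend on $w'$. By (\ref{spread}) and the bound on $\Pi$, the inner integral in (\ref{plant}) is at most
\[
|\cJ|\,e^{B\Delta+\eta B^{2}}\,\frac{4}{3\sqrt{2\pi}}\int_{\theta B/2}^{B}e^{-(1-c^{2})t^{2}/2}\,dt\leq B\exp\big\{s\log(eD^{2})+B\Delta-\eta B^{2}\big\}.
\]
Here we used $(1-c^{2})\theta^{2}/8=2\eta$. Since $B^{2}\geq As$, the right side is at most $\pi_{0}^{2}$ when $A$ is large enough in terms of $\delta$ and $K$. This proves (\ref{overlap}).

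\medskip
\textbf{From overlap to estimation error.} Suppose that an estimator satisfies $\|\widetilde{\beta}-\beta\|\leq(1-\delta)\Gamma$ with probability at least $\delta$ for every $\beta\in\Theta(\cS)$. Given $y$ and $\widetilde{\beta}$, take $N$ independent posterior draws, with coefficient vectors $cv^{1},\ldots,cv^{N}$. By Jensen's inequality, all of them lie within $(1-\delta)\Gamma$ of $\widetilde{\beta}$ with probability at least $\delta^{N}$. Each pair of draws has the law of $(w,w')$, and $3\pi_{0}\binom{N}{2}<\delta^{N}$. So by (\ref{overlap}) there is an outcome in which
\[
\|v^{i}-\widetilde{\beta}/c\|\leq(1-\delta/2)\Gamma\quad\text{and}\quad(Xv^{i})^{\top}Xv^{j}<\theta B^{2}\qquad\text{for all }i\neq j.
\]
The average $\overline{v}$ of the $v^{i}$ has support in $\cS^{N}$. Hence
\[
\|\overline{v}\|^{2}\leq\|X\overline{v}\|^{2}\leq(N^{-1}+\theta)B^{2}\leq\delta\Gamma^{2}/4.
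\]
The average minimizes the sum of squared distances, so
\[
\Big(1-\frac{\delta}{2}\Big)^{2}\Gamma^{2}\geq\frac{1}{N}\sum_{i=1}^{N}\|v^{i}\|^{2}-\|\overline{v}\|^{2}\geq(\Gamma-2)^{2}-\frac{\delta\Gamma^{2}}{4}\geq\Big(1-\frac{\delta}{2}\Big)\Gamma^{2}.
\]
This is a contradiction. \qed

\section{Proof of Theorem \ref{thm_adapt}}\label{app_adapt}
\emph{Proof of Theorem \ref{thm_adapt}.} Let $\eta\in(0,1/(36K))$ be a constant, chosen at the end.

\medskip
\textbf{A small grid of families.} For $(s,r)\in\mathcal{P}$, round $s$ and $r$ up to the nearest numbers $\overline{s}$ and $\overline{r}$ of the form $\lfloor(1+\eta)^{j}\rfloor$. Then $\overline{s}\leq(1+\eta)s$ and $\overline{r}\leq(1+\eta)r$. This yields $N\leq A\log^{2}(ep)$ families $\cS(\overline{s},\overline{r})$, each contained in $\cS_{*}^{4}$. Since $H(s,r)\geq\log(em)+\log Q_{r}\geq\log(ep)$, we have $N\leq AH(s,r)^{2}$.

Take $T\in\cS(\overline{s},\overline{r})$ and $v=X_{T}^{+}z$. Keep the $r$ groups in which $v$ has the largest norm, and within them the $s$ entries of largest magnitude. This gives a subset $T'\subseteq T$ in $\cS(s,r)$ with $\|v_{T\setminus T'}\|^{2}\leq2\eta\|v\|^{2}$. Since $X_{T'}^{+}z=X_{T'}^{+}Xv=v_{T'}+X_{T'}^{+}Xv_{T\setminus T'}$, we get $\|X_{T'}^{+}z-v\|\leq3\sqrt{K\eta}\,\|v\|$. Therefore
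\begin{equation}\label{grid}
\Gamma\big(X,\cS(\overline{s},\overline{r})\big)\leq\big(1-3\sqrt{K\eta}\big)^{-1}\Gamma\big(X,\cS(s,r)\big).
\end{equation}

Split $y$ as in (\ref{split}), with $\tau=\eta$, into $y^{(1)}$ and $y^{(2)}$. For each family of the grid, compute the estimator of Section \ref{sec_method} from $y^{(1)}$, with accuracy $\eta$ and error variance $1+\eta^{2}$. Call the results $b^{1},\ldots,b^{N}$. Their supports lie in $\cS_{*}^{4L}$. Put $\cT=\cS_{*}^{8L+1}$.

\medskip
\textbf{Nearly unbiased contrasts.} For each $a\in\R^{p}$ there is $w\in\R^{n}$ with
\begin{equation}\label{contrast}
\|w\|\leq\|a\|,\qquad\|(X^{\top}w-a)_{T}\|\leq\eta\|a\|\quad\text{for all }T\in\cT.
\end{equation}
To see this, let $w(U)=X_{U}(X_{U}^{\top}X_{U})^{-1}a_{U}$, with $w(\emptyset)=0$. Then $\|w(U)\|\leq\|a\|$, and $w(U)=P_{U}w(U')$ for $U\subseteq U'$. If $w(U)$ violates (\ref{contrast}) at $T$, then
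\[
\|w(U\cup T)\|^{2}-\|w(U)\|^{2}=\|w(U\cup T)-w(U)\|^{2}>\eta^{2}\|a\|^{2}/K.
\]
Starting from $U=\emptyset$, fewer than $\lceil K/\eta^{2}\rceil$ such enlargements are possible. All the sets involved lie in $\cS_{*}^{d}$ if $d$ is large enough.

\medskip
\textbf{The tournament.} For $j<l$, put $a=b^{j}-b^{l}$ and $\overline{b}=(b^{j}+b^{l})/2$, and take $w$ from (\ref{contrast}). Declare that $j$ beats $l$ if $w^{\top}(y^{(2)}-X\overline{b})\geq0$, and that $l$ beats $j$ otherwise. Let $\hb_{*}$ be a candidate with the most wins.

Put $e_{j}=\|b^{j}-\beta\|$. Let $M$ be the maximum of $|w^{\top}(y^{(2)}-X\beta)|/\|a\|$ over all pairs with $a\neq0$, or zero if there are none. We have $a^{\top}(\beta-\overline{b})=(e_{l}^{2}-e_{j}^{2})/2$. The vector $\beta-\overline{b}$ has support in $\cT$, and both $\|a\|$ and $2\|\beta-\overline{b}\|$ are at most $e_{j}+e_{l}$. Hence
\[
\Big|w^{\top}(y^{(2)}-X\overline{b})-\frac{e_{l}^{2}-e_{j}^{2}}{2}\Big|\leq(e_{j}+e_{l})\Big\{\frac{\eta(e_{j}+e_{l})}{2}+M\Big\}.
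\]
So the errors in each match satisfy $(1-\eta)e_{\text{winner}}\leq(1+\eta)e_{\text{loser}}+2M$.

For any other candidate $l$, the selected candidate either beats $l$ or beats some candidate that beats $l$; otherwise $l$ would have more wins. Consequently
\[
\|\hb_{*}-\beta\|\leq\Big(\frac{1+\eta}{1-\eta}\Big)^{2}\min_{l}e_{l}+5M.
\]
The contrasts are independent of $y^{(2)}$, so $M\leq A\sqrt{\log(eN/\alpha)}$ with probability at least $1-\alpha/2$. We bound $\min_{l}e_{l}$ by applying Theorem \ref{thm_upper} at level $\alpha/2$ to $\cS(\overline{s},\overline{r})$, and then use (\ref{grid}). The resulting coefficient of $\Gamma(X,\cS(s,r))$ is
\[
\Big(\frac{1+\eta}{1-\eta}\Big)^{2}\frac{(1+2\eta)\sqrt{1+\eta^{2}}}{1-3\sqrt{K\eta}},
\]
which is at most $1+\delta$ for $\eta$ small enough in terms of $\delta$ and $K$. \qed

\section{Proof of Theorem \ref{thm_stat}}\label{app_stat}
\emph{Proof of Theorem \ref{thm_stat}.} Put $\ell=\log(m/r)$ and $\Psi=\Psi(s,r)$, and note that $\Psi\geq r/\nu_{0}$. Fix $\eta\in(0,1)$, and choose an integer $D\geq1$ with $\sum_{|h|>D}\|\Sigma(h)\|\leq\eta\kappa_{0}$.

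Suppose that $T$ is partitioned into parts $I$ such that groups meeting different parts are more than $D$ apart. Let $\Sigma^{\circ}$ be the block diagonal matrix with blocks $\Sigma_{II}$. The Schur test gives $\|\Sigma_{TT}-\Sigma^{\circ}\|\leq\eta\kappa_{0}$, so $\Sigma_{TT}^{-1}\Sigma^{\circ}$ is within $\eta$ of the identity. Hence
\begin{equation}\label{decouple}
(1-\eta)^{2}\sum_{I}\|\Sigma_{II}^{-1}g_{I}\|^{2}\leq\|\Sigma_{TT}^{-1}g_{T}\|^{2}\leq(1+\eta)^{2}\sum_{I}\|\Sigma_{II}^{-1}g_{I}\|^{2}.
\end{equation}

\textbf{Upper bound.} Call a non-empty set $I$ a cluster if the successive groups that it meets are at most $D$ apart, and let $b(I)$ be the number of these groups. There are at most $m(2^{q}D)^{b}$ clusters with $b(I)=b$, and every $T$ splits into clusters to which (\ref{decouple}) applies. The variable $Y_{I}=g_{I}^{\top}\Sigma_{II}^{-1}g_{I}$ is chi-square with at most $qb(I)$ degrees of freedom, and $\|\Sigma_{II}^{-1}g_{I}\|^{2}\leq Y_{I}/\kappa(|I|,b(I))$. Thus for any $A_{1}>0$ and all $T\in\cS(s,r)$, the sum in (\ref{decouple}) is at most
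\[
(2+\eta)\ell\Psi+\frac{A_{1}r}{\kappa_{0}}+\frac{1}{\kappa_{0}}\sum_{\text{all clusters }I}\big(Y_{I}-(2+\eta)\ell-A_{1}b(I)\big)_{+}.
\]
Use $x_{+}\leq e^{tx}/t$ with $t=1/(2+\eta)$. The last sum then has mean at most
\[
3me^{-\ell}\sum_{b\geq1}\big\{2^{q}D\,e^{-tA_{1}}(1-2t)^{-q/2}\big\}^{b},
\]
which is at most $3r$ for a large constant $A_{1}$. Since $r=o(\ell\Psi)$, we obtain
\[
\Gamma_{\Sigma}^{2}\leq(1+\eta)^{2}(2+\eta+o(1))\,\ell\Psi.
\]

\textbf{Lower bound.} Take an optimal list $(a_{i},b_{i})$ in the definition of $\Psi$. We may assume $b_{i}\leq a_{i}\leq qb_{i}$. Then $b_{i}\leq\nu_{0}/\kappa_{0}$, since otherwise $b_{i}$ copies of $(1,1)$ would do better. So only finitely many distinct pairs can occur. For each of them fix a pattern of at most $a$ variables, in at most $b$ groups, whose covariance matrix has smallest eigenvalue at most $(1+\eta)\kappa(a,b)$. All these patterns fit into $D'$ consecutive groups, for some constant $D'$.

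Cut the $m$ groups into windows of length $D'$ separated by $D$ unused groups. Assign $N=\lfloor m/\{r(D+D')\}\rfloor$ windows to each entry $i$ of the list, and place a translate $I$ of its pattern in each of them. Note that $\log N\sim\ell$.

Let $\lambda_{i}$ be the smallest eigenvalue of this pattern, and let $u_{I}$ be a corresponding unit eigenvector. The variables $W_{I}=u_{I}^{\top}g_{I}/\sqrt{\lambda_{i}}$ are standard normal with correlations at most $\eta$, and $\|\Sigma_{II}^{-1}g_{I}\|\geq W_{I}/\sqrt{\lambda_{i}}$. Comparing with independent variables through (G2), we get, uniformly in $i$,
\[
\E\max_{I}\|\Sigma_{II}^{-1}g_{I}\|\geq\big\{(2-o(1))(1-\eta)\ell/\lambda_{i}\big\}^{1/2}.
\]
The union over $i$ of the maximizing translates belongs to $\cS(s,r)$. By (\ref{decouple}) and Jensen's inequality,
\[
\Gamma_{\Sigma}^{2}\geq(2-o(1))(1-\eta)^{3}(1+\eta)^{-1}\ell\Psi.
\]
Letting $\eta\to0$ in the two bounds proves the theorem. \qed

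\end{document}
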